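\documentclass[12pt, a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MaxCut}{\operatorname{MaxCut}}

\title{Square-Root Approximation Schemes for Nearly-Graphic Binary Affine Optimization and Graphs with Few Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

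{\small \textbf{Abstract}: Fang, Shao and Wu solve binary affine optimization with $k$ exceptional columns by enumerating $2^k$ $T$-join problems. The best known bounds for MaxCut and signed frustration on a graph drawn with $k$ crossings contain the same factor $2^k$. We ask how much of this enumeration is needed when a nearly optimal solution suffices. If the row--column incidence graph is planar, we find a $(1+\eps)$-approximation deterministically in time $2^{O(\eps^{-1}\sqrt k\log k)}N^{O(1)}$, where $N$ is the input size. The costs are arbitrary nonnegative rationals, and the exceptional columns may have any Hamming weight. The same bound follows for weighted signed frustration, and hence for Min-UnCut, on graphs drawn with $k$ crossings. In particular, ratio $1+o(1)$ is attainable in time $2^{o(k)}N^{O(1)}$. Without planarity, a randomized algorithm attains any ratio $\alpha>1$ in time $(\alpha/(\alpha-1))^kN^{O(1)}$.}

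\section{Introduction}\label{sec:intro}

Decoding a binary linear code and labeling a signed graph with few violated edges are both instances of the following problem. (Notation is collected under ``Basic assumptions'' below.)

\begin{problem}[binary affine optimization, or BAO]\label{prob:bao}
Given $A\in\Ftwo^{r\times m}$, $b\in\im A$ and $\Delta\in\Q_{\ge0}^m$, find a solution $x\in\Ftwo^m$ of $Ax=b$ whose cost $\Delta^{\mathsf T}x=\sum_{j:x_j=1}\Delta_j$ is minimum.
\end{problem}

The minimum is denoted by $\OPT$, and an \emph{$\alpha$-approximation} is a solution of cost at most $\alpha\,\OPT$. A negative cost can be made positive by complementing its variable. For costs of both signs, our ratios therefore apply to the excess over the sum of the negative costs.

When no column has more than two ones, BAO is a minimum-weight $T$-join problem. Fang, Shao and Wu \cite{FSW} measure the distance from this case by a \emph{nearly-graphic certificate}. This is a pair $(U,J)$, with $U\in\GL(r,2)$ and $J\subseteq[m]$, such that the columns of $UA$ outside $J$ have Hamming weight at most two. The columns in $J$ are called \emph{exceptional}. Given a certificate, they solve one $T$-join problem for each possible contribution of the exceptional columns. This takes time $2^{\rank(A_J)}N^{O(1)}$, and so at most $2^{|J|}N^{O(1)}$.

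Their main application is Max-Lin$_2$ on graphs, which we state in its minimization form.

\begin{problem}[weighted signed frustration]\label{prob:frustration}
Given a graph $G$, weights $w\in\Q_{\ge0}^{E(G)}$ and signs $c\in\Ftwo^{E(G)}$, find $x\in\Ftwo^{V(G)}$ minimizing the total weight of the edges $e=uv$ with $x_u+x_v\ne c_e$.
\end{problem}

If every sign is $1$, this is Min-UnCut, the complement of MaxCut. Hadlock \cite{Hadlock} solved planar MaxCut in polynomial time. For a drawing with $k$ crossings, at most one on each edge, Dahn, Kriege and Mutzel \cite{DKM} obtained the factor $3^k$. Chimani et al.\ \cite{Chimani} and Kobayashi et al.\ \cite{Kobayashi} obtained $2^k$ for all drawings, and \cite{FSW0,FSW} recover this factor through edge contraction.

Known approximation algorithms either have a growing ratio or need more structure. General signed frustration has an $O(\sqrt{\log n})$-approximation on $n$ vertices \cite{ACMM}, and general BAO has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ \cite{ABSS}. Layering methods for graphs with few crossings per edge \cite{GB} discard a fraction of the total weight, which may be far larger than the frustration. The recent approximation schemes for decoding topological codes \cite{GWK,Walters} use the geometry of a lattice.

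We ask whether the factor $2^k$ is still needed when a small relative error is allowed. We know of no earlier treatment of this question, and of no earlier $(1+\eps)$-approximation for signed frustration whose dependence on the number of crossings is better than $2^k$. The answer is that the exponent drops to about $\sqrt k$.

\begin{theorem}\label{thm:crossing}
Given a drawing of $G$ with $k\ge2$ crossings and $\eps\in(0,1]$, a $(1+\eps)$-approximation for Problem~\ref{prob:frustration} can be found deterministically in time
\[
2^{O(\eps^{-1}\sqrt k\log k)}N^{O(1)}.
\]
\end{theorem}

The dependence on $k$ remains subexponential even for $\eps=k^{-0.49}$. For fixed $\eps$ the time is polynomial up to $k=O((\log N/\log\log N)^2)$, compared with $k=O(\log N)$ for enumeration. For MaxCut with weights of both signs, let $W_+$ be the sum of the positive weights. The theorem then gives a cut of weight at least $\MaxCut_w(G)-\eps(W_+-\MaxCut_w(G))$.

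Theorem~\ref{thm:crossing} follows from a result about matrices. In it the exceptional columns may be grouped into blocks of small rank, and only the pattern of the blocks has to be planar.

\begin{definition}[planar certificate]\label{def:planar}
Let $(U,J)$ be a nearly-graphic certificate, and partition $J$ into \emph{blocks} $J_1,\dots,J_k$. Let $\Gamma$ have one vertex for each row of $UA$ and one for each block. Each column of weight two outside $J$ gives an edge between its two rows, and block $i$ is adjacent to every row in which $(UA)_{J_i}$ is nonzero. If $\Gamma$ is planar and $\rank(A_{J_i})\le p$ for all $i$, where $p\ge1$, these data form a \emph{planar certificate with $k$ blocks and width $p$}.
\end{definition}

When the blocks are single columns, we may take $p=1$, and the condition says that the row--column incidence graph of $UA$ is planar.

\begin{theorem}\label{thm:planar}
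Given an instance of BAO, a planar certificate with $k\ge1$ blocks and width $p$, and $\eps\in(0,1]$, a $(1+\eps)$-approximation can be found deterministically in time
\[
2^{O(\eps^{-1}\sqrt k\,(p+\log k))}N^{O(1)}.
\]
\end{theorem}

A planar separator does not give this directly, because $\Gamma$ may have treewidth of order $\sqrt r$ however small $k$ is. We start from any solution and show that it can be turned into a nearly optimal one by changes close to the blocks and to $O(\sqrt k/\eps)$ further rows. These rows can be guessed from a list whose length does not depend on $N$. The region near the blocks and the guessed rows has a separator made of $O(\sqrt k)$ cheap paths. We pay for these paths, guess one parity for each, and recurse.

Some of the tools are borrowed. Separating a planar graph by shortest paths to few centers is the idea behind the Voronoi separators of Marx and Pilipczuk \cite{MP}. Paying for a cheap separator in order to repair parities is familiar from planar TSP \cite{AGKKW,Klein}. The list of rows is built with the primal--dual algorithm of Goemans and Williamson \cite{GW}. The main new step is the localization of the changes (Lemma~\ref{lem:local}).

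For an arbitrary certificate we obtain a weaker saving.

\begin{theorem}\label{thm:general}
Given an instance of BAO, a nearly-graphic certificate with $|J|=k$, and $\alpha>1$, a randomized algorithm finds an $\alpha$-approximation with probability at least $1/2$ in time $(\alpha/(\alpha-1))^kN^{O(1)}$. In particular, ratio $1+k/\log N$ is attained in polynomial time.
\end{theorem}

This is below $2^k$ whenever $\alpha>2$. It extends the information-set approach to the nearest codeword problem, due to Prange \cite{Prange} and used for approximation by Berman and Karpinski \cite{BK}. That problem is the special case in which the columns outside $J$ form an identity matrix.

\paragraph{Paper organization}
Section~\ref{sec:packing} uses cut packings to prove Theorem~\ref{thm:general} and to build a light subgraph needed later. Section~\ref{sec:local} localizes a nearly optimal solution. Section~\ref{sec:scheme} proves Theorem~\ref{thm:planar}. Section~\ref{sec:graphs} treats contractions and crossings and proves Theorem~\ref{thm:crossing}. The separator lemma is proved in Appendix~\ref{app:separator}.

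\paragraph{Basic assumptions}
\begin{itemize}
\item $N$ is the encoding length of the input, and logarithms are to base two. Certificates and drawings are part of the input. In a drawing, exactly two strands pass through each crossing.
\item Linear algebra is over $\Ftwo$. We write $[m]=\{1,\dots,m\}$ and let $A_J$ be the submatrix with columns $J$. Sets are identified with their indicator vectors, so a sum of sets is their symmetric difference.
\item Graphs are finite and undirected. Parallel edges are allowed, and two of them form a cycle. For a vertex set $C$, $\delta(C)$ is the set of edges with exactly one end in $C$.
\item In Sections~\ref{sec:packing}--\ref{sec:scheme} we replace $(A,b)$ by $(UA,Ub)$, so that $U$ is the identity, and we discard the zero columns outside $J$.
\end{itemize}

\section{Cut packings and arbitrary certificates}\label{sec:packing}

Let $V=[r]$ and $E=[m]\setminus J$. As in \cite{FSW}, we view $E$ as the edge set of a graph $G_A$ on $V\cup\{\star\}$. A column of weight two joins its two rows, and a column of weight one joins its row to $\star$. Put $w_e=\Delta_e$ for $e\in E$.

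For $X\subseteq E$, let $\partial X\in\Ftwo^V$ be the sum of the columns in $X$. Every cycle of $G_A$ has $\partial=0$. A solution of BAO is a pair $(X,z)$ with $z\in\Ftwo^J$ and $\partial X+A_Jz=b$. For $s\in\Ftwo^V$, set
\[
\tau(s)=\min\{w(X):X\subseteq E,\ \partial X=s\},
\]
with $\tau(s)=\infty$ if there is no such $X$.

For $C\subseteq V$, define the linear form $\varphi_C(s)=\sum_{v\in C}s_v$. If $\star\in C$, let $\varphi_C=\varphi_{V\setminus C}$. Then $\varphi_{C\cup C'}=\varphi_C+\varphi_{C'}$ for disjoint sets $C,C'$, and $|X\cap\delta(C)|\equiv\varphi_C(\partial X)\pmod 2$.

A \emph{packing} assigns numbers $y_C\ge0$ to the vertex sets of $G_A$ so that $\sum_{C:e\in\delta(C)}y_C\le w_e$ for every $e\in E$. Its \emph{value} is $\sum_Cy_C$. If $\partial X=s$, then $X$ meets $\delta(C)$ whenever $\varphi_C(s)=1$. Hence every packing satisfies
\begin{equation}\label{eq:weak}
\sum_{C:\varphi_C(s)=1}y_C\le\tau(s)\qquad\text{for all }s\in\Ftwo^V.
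\end{equation}

We use two classical results. In both, the packing is returned as a list of its nonzero entries.

\begin{theorem}[{Edmonds and Johnson \cite{EJ}; see \cite[Chapter 29]{Schrijver}}]\label{thm:EJ}
If $\tau(s)<\infty$, one can find in polynomial time a set attaining $\tau(s)$, and a packing of value $\tau(s)$ supported on sets $C$ with $\varphi_C(s)=1$.
\end{theorem}

\begin{theorem}[Goemans and Williamson \cite{GW}]\label{thm:GW}
Let $f$ be a polynomial-time computable $\{0,1\}$-valued function on the vertex sets of $G_A$. Suppose that $f(\varnothing)=0$, that $f$ is invariant under complementation, and that $f(C\cup C')\le\max\{f(C),f(C')\}$ for disjoint $C,C'$. Suppose also that $\delta(C)\neq\varnothing$ whenever $f(C)=1$. Then one can find in polynomial time a set $Y\subseteq E$ that meets $\delta(C)$ whenever $f(C)=1$, and a packing of value at least $w(Y)/2$ supported on sets $C$ with $f(C)=1$.
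\end{theorem}

Theorem~\ref{thm:general} rests on one observation. If a guess for $z$ is expensive, then most cuts in its optimal packing have a different parity under the optimal guess.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $g(z)=\Delta_J^{\mathsf T}z+\tau(b+A_Jz)$, and fix $z^*$ with $g(z^*)=\OPT$. A run of the algorithm maintains an affine subspace $\Omega\subseteq\Ftwo^J$. Initially $\Omega=\{z:g(z)<\infty\}$, which is computed by Gaussian elimination.

While $\Omega\neq\varnothing$, choose any $z\in\Omega$, apply Theorem~\ref{thm:EJ} to $b+A_Jz$, and record the resulting solution. Stop if $g(z)=0$. Otherwise consider the following weighted affine functions of $u\in\Ftwo^J$:
\begin{itemize}
\item $u\mapsto u_j$ with weight $\Delta_j$, for each $j$ with $z_j=1$;
\item $u\mapsto\varphi_C(b+A_Ju)$ with weight $y_C$, for each set $C$ in the packing.
\end{itemize}
They all equal $1$ at $z$, and their total weight is $g(z)$. Sample one of them, $\psi$, with probability proportional to its weight, and replace $\Omega$ by $\{u\in\Omega:\psi(u)=0\}$. This removes $z$, so a run has at most $k+1$ steps.

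Suppose that $z^*\in\Omega$ and $\dim\Omega=d$. We claim that the rest of the run records an $\alpha$-approximation with probability at least $(1-1/\alpha)^d$. This is clear if $g(z)\le\alpha\,\OPT$, which covers $d=0$. Otherwise, by \eqref{eq:weak}, the functions that equal $1$ at $z^*$ have total weight at most $g(z^*)<g(z)/\alpha$. So $z^*$ stays in $\Omega$ with probability at least $1-1/\alpha$, and the claim follows by induction on $d$.

The best solution from $\lceil(\alpha/(\alpha-1))^k\rceil$ independent runs is therefore an $\alpha$-approximation with probability at least $1-1/e$. For $\alpha=1+k/\log N$ the number of runs is at most $\lceil e^{\log N}\rceil$.
\end{proof}

The next lemma finds one light subgraph that realizes all the cheap vectors of a subspace. We do not need to know which vectors are cheap. The repeated removal of bases in its proof is modeled on the removal of spanning forests in \cite{NI}.

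\begin{lemma}[light subgraph]\label{lem:light}
Given a subspace $W\subseteq\Ftwo^V$ of dimension at most $d$ and a rational $\ell>0$, one can find in polynomial time a set $Y\subseteq E$ with $w(Y)\le2d\ell$ such that every $s\in W$ with $\tau(s)\le\ell$ equals $\partial Y'$ for some $Y'\subseteq Y$.
\end{lemma}

\begin{proof}
We shrink $W$ repeatedly, never losing a vector with $\tau(s)\le\ell$. First intersect $W$ with $\im\partial$. Let $f(C)=1$ if $\varphi_C$ is nonzero on $W$, and $f(C)=0$ otherwise. This function satisfies the hypotheses of Theorem~\ref{thm:GW}, which gives a set $Y$ and a packing $y$.

Every component $C$ of $(V\cup\{\star\},Y)$ has $f(C)=0$. Thus each $s\in W$ has an even number of ones in every component not containing $\star$, and so equals $\partial Y'$ for some $Y'\subseteq Y$. If $y$ has value at most $d\ell$, return $Y$.

Otherwise reduce a copy of $y$ to zero in steps. In step $i$, consider the sets $C$ whose remaining entry is positive, together with their forms $\varphi_C$ restricted to $W$. Choose sets whose forms are a basis for the span of all these forms. Let $\theta_i$ be the least remaining entry of a chosen set, and subtract $\theta_i$ from the entry of each chosen set. Each step makes some entry zero and lowers the value by at most $d\theta_i$. Hence $\sum_i\theta_i>\ell$.

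Let $\varphi$ be a form chosen in the last step. It is nonzero on $W$, and it lies in the span of the forms chosen in each step. If $s\in W$ and $\varphi(s)=1$, then each step chooses a set $C$ with $\varphi_C(s)=1$. By \eqref{eq:weak}, $\tau(s)\ge\sum_i\theta_i>\ell$. We may therefore replace $W$ by $W\cap\ker\varphi$ and start again. This happens at most $d$ times.
\end{proof}

\section{Localizing a nearly optimal solution}\label{sec:local}

A row is a \emph{terminal} if $A_J$ is nonzero in it, and $V_J$ is the set of terminals. The \emph{distance} between two rows is their weighted distance in $G_A-\star$. The ball $B(v,\lambda)$ consists of the rows at distance at most $\lambda$ from $v$. A \emph{row of} an edge set is a vertex other than $\star$ incident with one of its edges.

A solution $(X,z)$ is \emph{reduced} if $w(X)=\tau(\partial X)$. By Theorem~\ref{thm:EJ}, any solution can be made reduced in polynomial time without increasing its cost.

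\begin{lemma}\label{lem:basic}
\begin{enumerate}[(1)]
\item If $(X,z)$ is reduced and $C\subseteq X+X'$ is a cycle, then $w(X'+C)\le w(X')$.
\item If $F\subseteq E$ is a forest with $\supp(\partial F)\subseteq V_J$, then every row of $F$ is joined to a terminal by a path in $F$ that avoids $\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each edge of $C$ lies in exactly one of $X$ and $X'$. Thus $w(X+C)+w(X'+C)=w(X)+w(X')$, and $w(X+C)\ge w(X)$.

(2) The row lies on a path between two leaves of $F$ and splits this path into two halves. One half avoids $\star$. Its leaf is in $\supp(\partial F)$.
\end{proof}

The difference between a given solution and an optimal one may contain long paths far from all terminals. There is no short list of all such paths. We show that a long stretch that uses little of a fixed light subgraph can be replaced by one of a few fixed shortest paths.

\begin{lemma}[localization]\label{lem:local}
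Let $(X,z)$ be a reduced solution of cost $L>0$, and let $d\ge\max\{1,\rank(A_J)\}$. Let $\eta\in(0,1/24]$ be rational, let $t\ge1$ be an integer, and put $R=L/t$. One can find in polynomial time a set $Z\subseteq V$ of size $O(d^2t^3\eta^{-5})$ for which there exist $Q\subseteq Z$ and a solution $(X',z')$ such that
\begin{enumerate}[(1)]
\item $|Q|\le6t$;
\item $(X',z')$ has cost at most $\OPT+24\eta L$;
\item every row of $X+X'$ is within distance $4R$ of $V_J\cup Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. Construction of $Z$.}
Apply Lemma~\ref{lem:light} with $W=\im A_J$ and $\ell=2L$, and let $Y$ be the union of its output with $X$. Then $w(Y)\le(4d+1)L$. Put $\lambda=\eta R$. Call a row $v$ \emph{heavy} if the edges of $Y$ with an end in $B(v,\lambda)$ have total weight greater than $\eta\lambda$.

Let $Z_0$ be a maximal set of heavy rows with pairwise distances greater than $2\lambda$. Every heavy row is within $2\lambda$ of $Z_0$. The balls of radius $\lambda$ around the rows of $Z_0$ are disjoint, and an edge has ends in at most two of them. Hence
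\[
|Z_0|\le\frac{2w(Y)}{\eta\lambda}=O(dt\eta^{-2}).
\]

For each pair of vertices in $Z_0\cup\{\star\}$ joined in $G_A$ by a path of weight at most $3L$, fix a lightest such path and call it \emph{standard}. A standard path may pass through $\star$, and deleting $\star$ leaves at most two subpaths. Walking along these, choose greedily at most $3L/\lambda+2$ rows so that every row of the path is within $\lambda$ of a chosen one. Let $Z$ consist of $Z_0$ and all chosen rows. Then $|Z|=O(d^2t^3\eta^{-5})$.

\emph{Step 2. Splitting the difference into pieces.}
Choose an optimal solution $(X^*,z^*)$ for which $D=X+X^*$ has as few edges as possible. By Lemma~\ref{lem:basic}(1), $D$ is a forest. We have $\partial D=A_J(z+z^*)$ and $w(D)\le2L$. So there is $Y'\subseteq Y$ with $\partial Y'=\partial D$, and we may take $Y'$ to be a forest.

The set $D+Y'$ has even degree at every row, and hence also at $\star$. Partition it into cycles. Since $X\cup Y'\subseteq Y$,
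\begin{equation}\label{eq:inY}
(D+Y')\setminus X^*\subseteq Y.
\end{equation}

Call $\star$ and the heavy rows \emph{break vertices}. Cut every cycle with at least two break vertices into the paths between consecutive break vertices, and keep the other cycles whole. The resulting edge-disjoint paths and cycles are the \emph{pieces}. A vertex of a piece is \emph{inner} if it is not a break vertex. A piece is \emph{long} if it has an inner vertex and weight greater than $R$.

Let $\pi$ be long. Its inner vertices are consecutive along $\pi$. Divide them greedily into at most $w(\pi)/\lambda+1$ groups, each within distance $\lambda$ of its first vertex. No first vertex is heavy, and every edge of $\pi$ has an inner end. With \eqref{eq:inY} this gives
\begin{equation}\label{eq:sparse}
w(\pi\setminus X^*)\le w(\pi\cap Y)\le\eta\lambda\Bigl(\frac{w(\pi)}{\lambda}+1\Bigr)\le2\eta\,w(\pi).
\end{equation}
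In particular, at least half the weight of $\pi$ lies in $X^*$. Therefore
\begin{equation}\label{eq:total}
\sum_{\pi\text{ long}}w(\pi)\le2w(X^*)\le2L.
\end{equation}

\emph{Step 3. Replacing the long pieces.}
For each long piece $\pi$ we define an edge set $\pi'$ with $\partial\pi'=\partial\pi$. If $\pi$ is a cycle, let $\pi'=\varnothing$.

Otherwise $\pi$ is a path. Join each heavy end of $\pi$ to a row of $Z_0$ by a path in $G_A-\star$ of weight at most $2\lambda$, and leave an end $\star$ where it is. The two resulting vertices of $Z_0\cup\{\star\}$ are joined by a walk of weight at most $w(\pi)+4\lambda\le3L$. Let $\pi'$ be the sum of the joining paths and the standard path between these two vertices, the latter being empty if they coincide.

In both cases every row of $\pi'$ is within $2\lambda$ of $Z$, and
\[
w(\pi')\le w(\pi)+8\lambda\le(1+8\eta)w(\pi).
\]
Put $X_1=X^*+\sum_{\pi\text{ long}}(\pi+\pi')$, so that $(X_1,z^*)$ is a solution. The pieces are edge-disjoint, so \eqref{eq:sparse} and \eqref{eq:total} give
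\begin{align*}
w(X_1)&\le w(X^*)+\sum_{\pi\text{ long}}\bigl(2w(\pi\setminus X^*)-w(\pi)+w(\pi')\bigr)\\
&\le w(X^*)+12\eta\sum_{\pi\text{ long}}w(\pi)\le w(X^*)+24\eta L.
\end{align*}

\emph{Step 4. Every row of $X+X_1$ is within $2R$ of $V_J\cup Z$.}
We have
\[
X+X_1=Y'+\sum_{\pi\text{ not long}}\pi+\sum_{\pi\text{ long}}\pi'.
\]
The last sum was handled in Step~3.

Let $v$ be a row of $Y'$, and take its path to a terminal from Lemma~\ref{lem:basic}(2). If this path has weight greater than $\lambda$, then so do its edges with an end in $B(v,\lambda)$, and $v$ is heavy. In either case $v$ is within $2\lambda$ of $V_J\cup Z$.

A piece with no inner vertex is a single edge, and its rows are heavy. Any other piece that is not long has weight at most $R$ and stays connected when $\star$ is deleted. Its rows are thus within $R$ of one another. If it has no heavy row, then it is a whole cycle, and it contains an edge of $Y'$ because $D$ is a forest. So it contains a heavy row or a row of $Y'$, and all its rows are within $R+2\lambda\le2R$ of $V_J\cup Z$.

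\emph{Step 5. Choice of $Q$.}
Use Lemma~\ref{lem:basic}(1) to remove cycles from $X+X_1$ one at a time. This gives a solution $(X',z^*)$ with $w(X')\le w(X_1)$ such that $D'=X+X'$ is a forest contained in $X+X_1$. Thus (2) holds with $z'=z^*$, and $w(D')\le2L+24\eta L\le3L$.

Call a row of $D'$ \emph{far} if its distance from $V_J$ exceeds $2R$. Let $M$ be a maximal set of far rows with pairwise distances greater than $2R$. For $v\in M$, Lemma~\ref{lem:basic}(2) gives a path in $D'$ from $v$ to a terminal. Hence the edges of $D'$ with an end in $B(v,R)$ have weight greater than $R$. These balls are disjoint, so $|M|\le2w(D')/R\le6t$.

By Step~4, each row of $M$ is within $2R$ of a row of $Z$. Let $Q$ contain one such row for each member of $M$. Then (1) holds. Every far row is within $2R$ of $M$ and so within $4R$ of $Q$, which proves (3).
\end{proof}

\section{Approximation scheme with a planar certificate}\label{sec:scheme}

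In a rooted forest, the \emph{root path} of a vertex is the path from it to the root of its tree. The separator below may have many vertices, but it consists of few root paths.

\begin{lemma}[separator of root paths]\label{lem:separator}
Let $H$ be a loopless planar graph with a spanning forest of $h$ rooted trees, and let $K\ge1$ of the roots be marked. One can find in polynomial time a partition $V(H)=S\cup H_1\cup H_2$ such that $S$ is the vertex set of a union of at most $18\sqrt h$ root paths, no edge joins $H_1$ to $H_2$, and each $H_i$ contains at most $2K/3$ marked roots.
\end{lemma}

The proof is in Appendix~\ref{app:separator}. Together with localization, the lemma lets us split an instance in two. A \emph{subinstance} is obtained by deleting some rows and columns, setting some costs to zero, and changing the right-hand side.

\begin{lemma}[splitting]\label{lem:split}
Suppose we are given an instance with a planar certificate of width $p$ and $K\ge2$ blocks, a reduced solution $(X,z)$ of cost $L>0$, and a rational $\gamma\in[K^{-1/2},1]$. Then one can list
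\[
2^{O(\gamma^{-1}\sqrt K(p+\log K))}
\]
triples $(\kappa,I_1,I_2)$, in time $2^pN^{O(1)}$ each, where $\kappa\ge0$ and $I_1,I_2$ are subinstances, possibly infeasible, with planar certificates of width $p$ and at most $2K/3$ blocks. They satisfy the following.
\begin{enumerate}[(1)]
\item For every triple, solutions of $I_1$ and $I_2$ with costs $c_1$ and $c_2$ yield in polynomial time a solution of cost at most $\kappa+c_1+c_2+\gamma L/2$.
\item For some triple, $\kappa+\OPT(I_1)+\OPT(I_2)\le\OPT+\gamma L/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local} with $d=pK$, $\eta=\gamma/48$ and $t=\lceil10^6\sqrt K/\gamma\rceil$. Since $1/\gamma\le\sqrt K$, we have $t\le2\cdot10^6K$ and $|Z|\le(pK)^{O(1)}$. Do the following for every $Q\subseteq Z$ with $|Q|\le6t$.

\emph{The separator.}
Let $H$ be the subgraph of $\Gamma$ induced by the block vertices and the rows within distance $4R$ of $V_J\cup Q$, where $R=L/t$. Take a shortest-path forest on these rows whose set of roots is $V_J\cup Q$. Then attach each row of $V_J\setminus Q$ to one adjacent block vertex. This gives a spanning forest of $H$ rooted at the block vertices and at $Q$. It has
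\[
h\le K+6t\le13\cdot10^6K
\]
trees. Each root path is a path in $G_A-\star$ of weight at most $4R$, possibly followed by a block vertex, or is a single block vertex.

Mark the block vertices and apply Lemma~\ref{lem:separator}. Let $E_S$ be the set of edges of $E$ on the root paths that form $S$. Then
\begin{equation}\label{eq:cheap}
w(E_S)\le18\sqrt h\cdot\frac{4L}{t}\le\frac{72\sqrt{13}}{10^3}\,\gamma L<\frac{\gamma L}{2}.
\end{equation}
The set $S$ contains at most $18\sqrt h$ block vertices, and the graph $(S\cap V,E_S)$ has at most $18\sqrt h$ components. Choose one representative row in each component.

Let $E_0\subseteq E$ consist of the edges incident with a row outside $H$. Let $E_2$ consist of the remaining edges with an end in $H_2$, and let $E_1=E\setminus(E_0\cup E_2)$. For $i=1,2$, the columns of $E_i$ and of the blocks in $H_i$ are supported on the rows in $H_i\cup S$.

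\emph{The triples.}
Fix the variables in $E_0$ as in $X$. For each block $J_j$ in $S$, guess a vector of $\im A_{J_j}$, and fix the variables of $J_j$ to a cheapest assignment producing this vector. All these assignments can be computed in time $2^pN^{O(1)}$ \cite[Lemma 3.1]{FSW}.

Let $\kappa$ be the cost of the fixed variables, and let $b'$ be $b$ plus their contribution to $Ax$. A row outside $H$ is not a terminal, and all its edges lie in $E_0$. Since $(X,z)$ is a solution, $b'$ vanishes on these rows.

Next guess a vector $\beta\in\Ftwo^V$ supported on the representatives. Let $b_2$ agree with $b'$ on the rows in $H_2$ and with $\beta$ on all other rows, and let $b_1=b'+b_2$. Then $b_i$ is supported on $H_i\cup S$.

The subinstance $I_i$ has the rows in $H_i\cup S$, the columns in $E_i\cup E_S$, the blocks in $H_i$, and the right-hand side $b_i$. The columns in $E_S$ have cost zero in both subinstances. The graph of Definition~\ref{def:planar} for $I_i$ is a subgraph of $\Gamma$, so it is planar. The number of triples is at most
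\[
(|Z|+1)^{6t}\,2^{18(p+1)\sqrt{K+6t}}=2^{O(\gamma^{-1}\sqrt K(p+\log K))}.
\]

\emph{Proof of (1).}
Add the two solutions and the fixed values as vectors in $\Ftwo^m$. The sum solves $Ax=b$, because $b_1+b_2=b'$. Its cost is at most $\kappa+c_1+c_2+w(E_S)$, and \eqref{eq:cheap} applies.

\emph{Proof of (2).}
Take $Q$ and $(X',z')$ from Lemma~\ref{lem:local}. By part (3) of that lemma, $X'$ agrees with $X$ on $E_0$. For each block in $S$, guess the vector that $z'$ produces. Let $x_i$ be the restriction of $(X',z')$ to $E_i$ and the blocks in $H_i$. Then $Ax_1+Ax_2=b'$, and $Ax_2$ agrees with $b'$ on the rows in $H_2$.

At each representative, let $\beta$ be the sum of the entries of $Ax_2$ over its component. Then $Ax_2+b_2$ is supported on $S\cap V$ and has an even number of ones in each component of $(S\cap V,E_S)$. It therefore equals $\partial F$ for some $F\subseteq E_S$.

Now $x_1+F$ solves $I_1$ and $x_2+F$ solves $I_2$. The edges of $F$ cost nothing in either subinstance. So $\kappa+\OPT(I_1)+\OPT(I_2)$ is at most the cost of $(X',z')$, which is at most $\OPT+\gamma L/2$.
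\end{proof}

The error in Lemma~\ref{lem:split} is proportional to the cost of the current solution. We apply the lemma repeatedly to make it proportional to the optimum.

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
For $0\le K\le k$, put $\eps_K=\eps(K/k)^{1/4}$. We give a recursive algorithm that returns a $(1+\eps_K)$-approximation for every feasible subinstance with $K$ blocks. Infeasible subinstances are detected by Gaussian elimination and skipped. Throughout, $m$ is the number of columns of the original instance.

If $K\le200\sqrt k/\eps$, solve the subinstance exactly. Its exceptional columns have rank at most $pK$, so this takes time $2^{pK}N^{O(1)}$ \cite[Theorem 1.6]{FSW}.

Otherwise let $\gamma=1/\lceil100/\eps_K\rceil$, so that $\eps_K/200\le\gamma\le\eps_K/100$. As $\eps>200\sqrt k/K$, we have
\[
\gamma\ge\frac{\sqrt k}{K}\Bigl(\frac Kk\Bigr)^{1/4}=\Bigl(\frac kK\Bigr)^{1/4}K^{-1/2}\ge K^{-1/2}.
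\]
To obtain a first solution, sort the columns by increasing cost and use the shortest initial segment whose span contains the right-hand side. No column in this segment costs more than $\OPT$, so the solution costs at most $m\,\OPT$.

Now perform $\lceil\log m\rceil+1$ rounds. In each round, make the current solution reduced, and stop if its cost $L$ is zero. Otherwise apply Lemma~\ref{lem:split}, treat both subinstances of every triple recursively, and combine the answers. Keep the best solution seen so far.

\emph{The ratio.}
Since $(2/3)^{1/4}<0.91$, the recursive calls have ratio at most $a=1+0.91\eps_K\le2$ by induction. A round that starts with cost $L$ therefore ends with cost at most
\[
a\Bigl(\OPT+\frac{\gamma L}2\Bigr)+\frac{\gamma L}2\le a\,\OPT+2\gamma L.
\]
As $\gamma\le1/100$, the final cost is at most
\[
\Bigl(\frac{a}{1-2\gamma}+(2\gamma)^{\lceil\log m\rceil+1}m\Bigr)\OPT\le(a+5\gamma+2\gamma)\OPT\le(1+\eps_K)\OPT.
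\]

\emph{The running time.}
We have $\gamma^{-1}\sqrt K=O(\eps^{-1}(kK)^{1/4})$. So a call with $K$ blocks makes at most
\[
(2+\log m)\,2^{O(\eps^{-1}(kK)^{1/4}(p+\log k))}
\]
recursive calls. At depth $i$ there are at most $(2/3)^ik$ blocks. Thus the depth is $O(\log k)$, and the exponents form a geometric series with sum $O(\eps^{-1}\sqrt k(p+\log k))$. The factors $2+\log m$ contribute
\[
(2+\log m)^{O(\log k)}\le2^{O(\log^2k+\log^2(2+\log m))}\le2^{O(\log^2k)}N^{O(1)}.
\]
Each exact call takes time $2^{O(\eps^{-1}p\sqrt k)}N^{O(1)}$. Multiplying these bounds proves the theorem.
\end{proof}

\section{Contractions and crossings}\label{sec:graphs}

We now return to Problem~\ref{prob:frustration}. Given $P\subseteq E(G)$ with $G/P$ planar, Fang, Shao and Wu \cite{FSW} build a constraint matrix whose exceptional columns lie in $P$. We check that their matrix has a planar certificate in which the blocks are the components of $P$.

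\begin{corollary}\label{cor:contraction}
Suppose we are given $P\subseteq E(G)$ such that $G/P$ is planar. Suppose that $(V(G),P)$ has $k\ge1$ components with more than one vertex, and that each has at most $p+1$ vertices. Then a $(1+\eps)$-approximation for Problem~\ref{prob:frustration} can be found in time $2^{O(\eps^{-1}\sqrt k(p+\log k))}N^{O(1)}$.
\end{corollary}

\begin{proof}
We may treat the components of $G$ separately, so assume that $G$ is connected. Replace $P$ by a spanning forest of $(V(G),P)$. This only adds loops to $G/P$. Fix a plane embedding of $G/P$.

The boundaries of the faces, taken modulo two, span the cycle space of $G/P$. Since $P$ is a forest, deleting the coordinates in $P$ is an isomorphism from the cycle space of $G$ to that of $G/P$ \cite[Lemma 5.6]{FSW}. Let $A$ have one row for each face, namely the preimage of its boundary. The rows span the cycle space of $G$, so $\ker A$ is the cut space. Hence the sets of edges violated by vertex labelings are exactly the solutions $u$ of $Au=Ac$, and a labeling is recovered from $u$ by Gaussian elimination.

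The column of an edge outside $P$ has ones at the two faces beside it, or is zero if these faces coincide. Take $J=P$, with one block for each nontrivial tree of $P$. Each block has at most $p$ columns, and so has rank at most $p$.

Suppose a tree of $P$ is contracted to the vertex $v$, and consider a face not incident with $v$. The row of this face contains no edge outside $P$ that touches the tree. Its restriction to the tree therefore has all degrees even, and is empty. So the block of this tree is nonzero only at faces incident with $v$.

Draw each row vertex of $\Gamma$ inside its face and each block vertex at its vertex $v$. Draw the edges between rows as dual edges, and draw each edge between a row and a block through a corner of the face at $v$. This is a plane drawing of $\Gamma$, and Theorem~\ref{thm:planar} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
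At each crossing, subdivide both strands and join the two new vertices by an edge of weight zero. An edge $e$ of $G$ becomes a path. Give every edge of this path the weight $w_e$, and choose signs on the path that sum to $c_e$. Call the new signed graph $G'$.

A labeling of $G$ extends to a labeling of $G'$ with the same cost. Conversely, if the restriction of a labeling of $G'$ violates $e$, then some edge on the path of $e$ is violated. So restriction does not increase the cost, and the two optima agree.

The $k$ added edges form a matching $P$, and $G'/P$ is the plane graph obtained by turning each crossing into a vertex. Apply Corollary~\ref{cor:contraction} with $p=1$.
\end{proof}

Crossings can also be allowed in the matrix setting, by means of the usual crossover made of three XOR constraints.

\begin{corollary}\label{cor:matrix-crossing}
Suppose we are given a nearly-graphic certificate $(U,J)$ and a drawing of the row--column incidence graph of $UA$ with $q$ crossings, and let $k=|J|+q\ge2$. Then a $(1+\eps)$-approximation for BAO can be found in time $2^{O(\eps^{-1}\sqrt k\log k)}N^{O(1)}$.
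\end{corollary}

\begin{proof}
Place new variables $u,v,u',v'$ on the four strands leaving a crossing, in this cyclic order. Erase the crossing between them and put a new variable $s$ at its center. Add the equations
\[
u+v+s=0,\qquad v+u'+s=0,\qquad v'+u+s=0.
\]
Each is drawn in its own sector, and together they force $u'=u$ and $v'=v$. Where a segment of an old edge now joins two variables, insert an equation making them equal. Give all new variables cost zero.

The new instance is equivalent to the old one and has a planar incidence graph. The old columns keep their Hamming weights. Add the $5q$ new columns to $J$, and apply Theorem~\ref{thm:planar} with single-column blocks.
\end{proof}

\begin{remark}\label{rmk:limits}
Two natural strengthenings would have consequences for all signed graphs. Fix $\eps,\sigma>0$.

First, a graph with $m$ edges can be drawn with at most $m^2$ crossings. Exponent $O(k^{1/2-\sigma})$ in Theorem~\ref{thm:crossing} would therefore give a $(1+\eps)$-approximation in time $2^{O(m^{1-2\sigma})}N^{O(1)}$ on every graph.

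Second, take a graph on $n$ vertices, subdivide every edge as above, and add a path $P$ of weight zero through the original vertices. Contracting $P$ leaves a planar graph. Exponent $O(|P|^{1-\sigma})$ in Corollary~\ref{cor:contraction}, with no bound on the components of $P$, would therefore give time $2^{O(n^{1-\sigma})}N^{O(1)}$ on every graph.

We know of no algorithm with either running time for small $\eps$. We do not state these observations as lower bounds under the Exponential Time Hypothesis, because $2^{o(n)}$-time algorithms for 3-SAT have recently been announced; see \cite{AfterETH}.
\end{remark}

\section{Conclusion and outlook}

When the exceptional columns sit in a planar pattern, a relative error $\eps$ reduces the enumeration from $2^k$ to $2^{O(\eps^{-1}\sqrt k\log k)}$. This covers signed frustration on graphs with $k$ crossings, and on graphs that become planar when a given matching of size $k$ is contracted. For arbitrary certificates, every ratio above two can be reached with a base below two.

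We have not improved the exact algorithms, since the saving disappears when $\eps$ is of order $\log k/\sqrt k$ or smaller. It remains open whether MaxCut with $k$ crossings can be solved exactly in time $2^{k^{1-\sigma}}N^{O(1)}$ for some $\sigma>0$. We also do not know whether, for an arbitrary certificate, every fixed ratio $\alpha\in(1,2]$ admits a base below two.

\appendix
\section{Proof of Lemma~\ref{lem:separator}}\label{app:separator}

We use the planar separator theorem in the following form. Loops and parallel edges do not affect it.

\begin{theorem}[Lipton and Tarjan \cite{LT}]\label{thm:LT}
Given a planar graph on $n$ vertices with nonnegative vertex weights, one can find in polynomial time a partition of its vertices into $C_0,C_1,C_2$ such that $|C_0|\le2\sqrt{2n}$, no edge joins $C_1$ to $C_2$, and each of $C_1,C_2$ has at most two thirds of the total weight.
\end{theorem}

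Let $F$ be the given forest and $n=|V(H)|$. If $n\le3$, take $S=V(H)$. Otherwise delete parallel edges, keeping those of $F$, and add edges until $H$ is a simple plane triangulation. A partition for this graph also serves for the original one.

\emph{Step 1. A separator in the dual.}
Let $H^*$ be the dual graph of $H$ without the edges dual to $F$. It is connected because $F$ is a forest, and its degrees are at most three. It has $2n-4$ vertices and $(3n-6)-(n-h)$ edges. Hence
\begin{equation}\label{eq:degrees}
\sum_{f\in V(H^*)}(\deg f-2)=2h-4.
\end{equation}
For each marked root choose one incident face. Give each face a weight equal to the number of roots that chose it.

As long as possible, delete a vertex of weight zero and degree one, or suppress a vertex of weight zero and degree two. These operations preserve connectivity, planarity and \eqref{eq:degrees}. Call the result $H^\circ$.

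If $H^\circ$ has more than one vertex, then each vertex of weight zero contributes $1$ to \eqref{eq:degrees}. Each of the at most $h$ other vertices contributes at least $-1$. So $H^\circ$ has at most $4h$ vertices.

Apply Theorem~\ref{thm:LT} to $H^\circ$. We obtain sets of faces $C_0,C_1,C_2$ with $|C_0|\le6\sqrt h$, where $C_1$ and $C_2$ each have weight at most $2K/3$. A path of $H^*$ between vertices of $H^\circ$ corresponds to a path of $H^\circ$. Therefore no component of $H^*-C_0$ meets both $C_1$ and $C_2$.

\emph{Step 2. Returning to $H$.}
Let $S$ be the vertex set of the union of the root paths of all corners of faces in $C_0$. There are at most $18\sqrt h$ such paths.

Let $v\notin S$, and let $T_v$ be the subtree of $F$ formed by $v$ and its descendants. A root path that meets $T_v$ passes through $v$, so $T_v$ is disjoint from $S$. Thus no face incident with $T_v$ belongs to $C_0$.

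Follow a closed curve that surrounds $T_v$ closely. It visits every face incident with $T_v$ and no other face. The only edge of $F$ that it crosses is the edge from $v$ to its parent, if there is one, and it crosses this edge once. Cutting the curve there gives a walk in $H^*-C_0$. Hence all faces incident with $v$ lie in one component of $H^*-C_0$.

Put $v$ in $H_1$ if this component meets $C_1$, and in $H_2$ otherwise. Two adjacent vertices outside $S$ share a face, so no edge joins $H_1$ to $H_2$. Finally, a marked root in $H_i$ has its chosen face in $C_i$. So each $H_i$ contains at most $2K/3$ marked roots. \qed

\end{document}
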